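# Worst-case limits on approximating the largest eigenvalue of undirected networks from degree correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degree correlations are often used to estimate the largest adjacency eigenvalue $\lambda$ of a network. We find the best worst-case accuracy of such estimates for simple undirected networks with at most $N$ nodes. The degree distribution and the correlations between neighboring degrees determine $\lambda$ within a factor asymptotic to $(4N/27)^{1/5}$, and no better. The Markovian approximation of Restrepo, Ott and Hunt, combined with the bound from the largest hub, achieves a factor asymptotic to $(N/4)^{1/5}$. It can therefore be improved, but only by a factor of about $1.11$. Correlations of order $k\ge2$ leave a factor of order $N^{1/(k+3)}$, as do the counts of all degree-labeled motifs with up to $k$ nodes. To guarantee a fixed factor $R>1$, degree correlations of order $(1+o(1))\ln N/\operatorname{arccosh}R$ are necessary and sufficient.

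## I. Introduction

Thresholds for synchronization and epidemic spreading on a network are commonly expressed through the largest eigenvalue $\lambda$ of its adjacency matrix $A$. Often only degree statistics are available, and $\lambda$ must be estimated from them. We ask how much these statistics can guarantee.

Our networks are undirected, have at least one link, and have no loops or multiple links. We write $d_i$ for the degree of node $i$ and $d_{max}$ for the largest degree. We will make repeated use of the standard bounds

$$\sqrt{d_{max}}\le\lambda\le d_{max}.\tag{1}$$

For uncorrelated random networks, Chung, Lu and Vu [1] gave conditions under which $\lambda$ is close to $\langle d^2\rangle/\langle d\rangle$ or to $\sqrt{d_{max}}$. Restrepo, Ott and Hunt [2] included correlations through the *Markovian approximation* $\lambda_C$, the largest eigenvalue of

$$\lambda_C\psi_d=d\sum_{d'}P(d'|d)\,\psi_{d'}.\tag{2}$$

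Here $P(d'|d)$ is the fraction of links leaving nodes of degree $d$ that arrive at nodes of degree $d'$. They found excellent agreement on simulated networks. They also warned that communities, clustering and longer range correlations might spoil it, and left these effects for further study. This raises two questions. Can a different formula do better with the same data? How much is gained by measuring longer range correlations or clustering? We answer both in the worst case.

Later work has studied the change in $\lambda$ under degree-preserving rewiring [3] and the role of dense cores in real networks [4]. Rigorous bounds on $\lambda$ have been obtained from sums of $(d_id_j)^\alpha$ over links [5] and from numbers of walks [6,7]. The closest results to ours are Nikiforov's walk inequality [6] and the Chebyshev analysis of the Lanczos method (see, e.g., Ref. [8]). Our upper bounds for general order are short consequences of these. In the other direction, Jin *et al.* [9] constructed weighted graphs with nearly equal moments and different normalized spectral densities. To our knowledge, the sharp nearest neighbor bounds below are new, as are the networks with exactly equal statistics that give matching lower bounds at every order.

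Section II defines the statistics and states the results. Section III proves the upper bounds, and Sec. IV constructs the networks that prove the lower bounds.

## II. Degree correlations and motifs

### A. Degree data

We define generalized degrees as in color refinement (see, e.g., Ref. [10]). Let $z_i^{(0)}$ be the same for all nodes, and let $z_i^{(s+1)}$ be the multiset of the values $z_j^{(s)}$ at the neighbors $j$ of $i$. Thus $z_i^{(1)}$ is the degree, and $z_i^{(2)}$ lists the degrees of the neighbors. By induction, $z_i^{(s+1)}$ determines $z_i^{(s)}$.

The *degree data of order $2s-1$* give the number of nodes with each value of $z^{(s)}$. The *degree data of order $2s$* also give the number of links joining each pair of values. Order 1 is the degree distribution, together with the number of nodes. Order 2 adds $P(d'|d)$. Order $k$ determines all lower orders. It also determines the joint distribution of the degrees along walks with $k$ nodes, as one sees by splitting a walk at its middle node or link.

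Let $R_k(N)$ be the largest ratio $\lambda(G')/\lambda(G)$ for networks $G,G'$ with at most $N$ nodes and the same degree data of order $k$. For a positive estimate $\tilde\lambda$, define its *spread* as

$$\frac{\max(\lambda/\tilde\lambda)}{\min(\lambda/\tilde\lambda)},$$

where both extrema are over networks with at most $N$ nodes. Every estimate computed from the data of order $k$ has spread at least $R_k(N)$. The smallest eigenvalue compatible with the data is an estimate with exactly this spread.

### B. Motif data

Degree data do not record short cycles. The *motif data of order $k$* count the connected induced subgraphs with at most $k$ nodes, classified up to isomorphism, with every node labeled by its degree in the whole network. This is the $dK$-series of Mahadevan *et al.* [11]. For $k\ge3$ it includes the clustering of each degree class. We define $R_k^*(N)$ like $R_k(N)$, using motif data.

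Let $n_j=\mathbf 1^TA^j\mathbf 1$ be the number of walks of length $j$. Either kind of data of order $k$ determines

$$d_{max},\ n_0,\ n_1,\ \dots,\ n_{k+1}.\tag{3}$$

For degree data, note that $(A^s\mathbf 1)_i$ is a function of $z_i^{(s)}$, that $n_{2s}=|A^s\mathbf 1|^2$, and that $n_{2s+1}=(A^s\mathbf 1)^TA(A^s\mathbf 1)$. For motif data and $j\ge2$, note that $n_j$ is the sum, over walks of length $j-2$, of the product of the two end degrees. Such a walk visits a connected set of at most $j-1$ nodes.

### C. Statement of results

On its own, $\lambda_C$ can miss a single hub. For a star with $D$ leaves together with $D^2$ isolated links, $\lambda_C\le2$ while $\lambda=\sqrt D$. We therefore apply the correction that Ref. [2] applies to the mean field formula, and set

$$\bar\lambda_C=\max\{\lambda_C,\sqrt{d_{max}}\}.$$

**Result 1.** *As $N\to\infty$, the spread of $\bar\lambda_C$ is $(1+o(1))(N/4)^{1/5}$, while*

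$$R_2(N)=(1+o(1))\left(\frac{4N}{27}\right)^{1/5}.\tag{4}$$

The ratio of the two spreads tends to $(27/16)^{1/5}\approx1.11$. An explicit estimate attaining Eq. (4) is given in Sec. III A.

**Result 2.** *For all $k\ge2$ and $N\ge2$,*

$$\tfrac1{20}N^{1/(k+3)}\le R_k(N)\le N^{1/(k+3)}.\tag{5}$$

*If also $N\ge(9k+27)^3$, then*

$$\cosh\frac{\ln N-3\ln(9k+27)}{k+3}\le R_k(N)\le\cosh\frac{\ln(16N)}{k+2},\tag{6}$$

*and for odd $k$ the last denominator may be replaced by $k+3$.*

It follows from Eq. (6) that, for fixed $R>1$, the least $k$ with $R_k(N)\le R$ is

$$k=\frac{\ln N}{\operatorname{arccosh}R}+O(\ln\ln N).\tag{7}$$

**Result 3.** *For all $k\ge2$ and $N\ge2$,*

$$\tfrac1{64}N^{1/(k+3)}\le R^*_k(N)\le N^{1/(k+3)}.\tag{8}$$

*Moreover, there are absolute constants $c,C>0$ such that, for $0<\epsilon\le1/400$ and $N\ge C/\epsilon$, the least $k$ with $R_k^*(N)\le1+\epsilon$ satisfies*

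$$c\,\epsilon^{-1/2}\ln N\le k\le C\,\epsilon^{-1/2}\ln N.\tag{9}$$

The networks of Sec. IV are connected, so all three results also hold if only connected networks are allowed.

## III. Bounds on the largest eigenvalue

In this section $N$ is the actual number of nodes. This suffices because the bounds increase with $N$.

### A. Nearest neighbor correlations

We work with the generalized Randić sum

$$S=\sum_{i,j}A_{ij}(d_id_j)^{3/2},$$

which is determined by the data of order 2. We first show that

$$\lambda^5\le S.\tag{10}$$

The argument uses the entropy of the Markov chain defined by the leading eigenvector, a device also used in Ref. [12].

Let $u\ge0$ be a unit eigenvector for $\lambda$. The Cauchy–Schwarz inequality gives $\lambda u_i=\sum_jA_{ij}u_j\le\sqrt{d_i}$. The numbers $\pi_{ij}=A_{ij}u_iu_j/\lambda$ form a symmetric probability distribution with marginals $u_i^2$. The conditional entropy of $j$ given $i$ is

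$$E_\pi\ln(\lambda u_i/u_j)=\ln\lambda.$$

Given $i$, there are at most $d_i$ choices of $j$, so $\ln\lambda\le E_\pi\ln d_i$. Jensen's inequality then gives $E_\pi[d_id_j]\ge\lambda^2$. Therefore

$$S\ge\lambda^2\sum_{i,j}A_{ij}u_iu_jd_id_j=\lambda^3E_\pi[d_id_j]\ge\lambda^5.$$

We next bound $S$ from above. Let $\Pi$ be the orthogonal projection that averages a vector over each degree class, and put $A_C=\Pi A\Pi$. This matrix is symmetric and has nonnegative entries. On vectors constant on classes it acts as in Eq. (2), and it vanishes on their orthogonal complement. Hence $\|A_C\|=\lambda_C\le\lambda$. By Eq. (1), $\bar\lambda_C\le\lambda$, with equality for regular networks. The spread of $\bar\lambda_C$ is thus the maximum of $\lambda/\bar\lambda_C$.

Let $(B,L)$ be either $(A,\lambda)$ or $(A_C,\bar\lambda_C)$, and let $y_i=d_i^{3/2}$. In both cases

$$\|B\|\le L,\qquad d_{max}\le L^2,\qquad (B\mathbf 1)_i=d_i,\qquad S=y^TBy.$$

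Let $w=(By/L-y)_+$, where the positive part is taken entrywise. Then $w^T(Ly-By)=-L|w|^2$ and $w^TBw\ge0$. Consequently

$$0\le(y+w)^T(LI-B)(y+w)\le L|y|^2-S-L|w|^2.$$

Put $a_i=(By)_i/L^3$, $b_i=y_i/L^2$ and $t_i=(a_i-b_i)_+$. Since $w_i=L^2t_i$, we have

$$S\le L|y|^2-L^5\sum_it_i^2,\qquad a_i\le t_i+b_i.\tag{11}$$

Also $\sum_id_i^2=|B\mathbf 1|^2\le NL^2$, so Hölder's inequality gives $\sum_ib_i\le NL^{-1/2}$.

To estimate $|y|^2$ we use

$$|y|^2=\sum_i\sum_jA_{ij}d_j^2,\qquad \sum_jA_{ij}d_j^2\le\min\{L(Ay)_i,\ (Ay)_i^{4/3}\}.\tag{12}$$

The first term in the minimum comes from $\sqrt{d_j}\le L$. The second comes from $\sum y_j^{4/3}\le(\sum y_j)^{4/3}$, with both sums over the neighbors of $i$.

For $B=A_C$ we have $\sum_i(Ay)_i=\sum_i(By)_i$, so $|y|^2\le L^4\sum_ia_i$. Since $t-t^2\le1/4$, Eq. (11) gives

$$S\le NL^5\left(\tfrac14+L^{-1/2}\right)\qquad\text{for }L=\bar\lambda_C.\tag{13}$$

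For $B=A$, Eq. (12) gives $|y|^2\le L^4\sum_i\phi(a_i)$, where $\phi(a)=\min\{a,a^{4/3}\}$. This function is increasing, with slope at most $4/3$. Hence $\phi(a_i)\le t_i^{4/3}+\frac43b_i$. Since $t^{4/3}-t^2\le4/27$ for $t\ge0$,

$$S\le NL^5\left(\tfrac4{27}+\tfrac43L^{-1/2}\right)\qquad\text{for }L=\lambda.\tag{14}$$

Define $\lambda_*$ to be the smallest $L\ge\sqrt{d_{max}}$ that satisfies the inequality in Eq. (14). This estimate uses only $N$, $d_{max}$ and $S$, and it obeys $\lambda_*\le\lambda$. The ratio $r=\lambda/\lambda_*$ satisfies $r\le d_{max}/\lambda_*\le\lambda_*$. Equation (10) therefore gives

$$r^5\le N\left(\tfrac4{27}+\tfrac43r^{-1/2}\right),$$

and so $r^5\le(4/27+o(1))N$, uniformly over networks. In the same way, Eqs. (10) and (13) give $(\lambda/\bar\lambda_C)^5\le(1/4+o(1))N$. These are the upper bounds in Result 1.

### B. Higher orders

Suppose that $G$ and $G'$ share the quantities in Eq. (3). Let their largest eigenvalues be $\lambda$ and $\lambda'=r\lambda$, with $r\ge1$. By Eq. (1), $\lambda'\le d_{max}\le\lambda^2$, so

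$$\lambda\ge r,\qquad\lambda'\ge r^2.\tag{15}$$

Theorem 12 of Ref. [6] implies that every network satisfies $\lambda^{j+1}\le n_j$ for all $j\ge0$. Applying this to $G'$, and the norm bound $n_j\le N\lambda^j$ to $G$, we get

$$(\lambda')^{k+2}\le n_{k+1}\le N\lambda^{k+1}.$$

By Eq. (15), $r^{k+3}\le N$. This proves the upper bounds in Eqs. (5) and (8).

The Markovian approximation achieves this bound for $k=2s$ if $z^{(s)}$ is used as the node type, which the formulation of Ref. [2] allows. Indeed, let $\Pi$ average over the classes of $z^{(s)}$. Then $A_C^j\mathbf 1=A^j\mathbf 1$ for $j\le s$, so $\lambda^{k+2}\le n_{k+1}=\mathbf 1^TA_C^{k+1}\mathbf 1\le N\bar\lambda_C^{\,k+1}$. As before, this gives $\lambda/\bar\lambda_C\le N^{1/(k+3)}$.

For the Chebyshev bound, write $r=\cosh\tau$ with $\tau\ge0$, and first let $k$ be odd. Let $p(x)=1+T_{k+1}(x/\lambda)$, where $T_{k+1}$ is the Chebyshev polynomial. Then $p\ge0$ on the real line and $p\le2$ on $[-\lambda,\lambda]$. If $u\ge0$ is a unit leading eigenvector of the adjacency matrix $A'$ of $G'$, then $(\mathbf 1^Tu)^2\ge u^TA'u=\lambda'\ge r^2$. Since the walk counts agree,

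$$2N\ge\mathbf 1^Tp(A)\mathbf 1=\mathbf 1^Tp(A')\mathbf 1\ge r^2p(\lambda')\ge\tfrac18e^{(k+3)\tau}.$$

For even $k$ we apply this with $k-1$. This proves the upper bound in Eq. (6), for all $N$ and for both kinds of data. The upper bound in Eq. (9) follows because $\operatorname{arccosh}(1+\epsilon)\ge\sqrt\epsilon$ for $\epsilon\le1$.

## IV. Construction of extremal networks

### A. Nearest neighbor correlations

Let $h$ be a large even integer, let $D$ be $6h^2$ or $4h^2$, and let $n=D(D+1)/h$. We build two networks, each with $n$ hubs of degree $D+2$.

- In $G$, the hubs form a connected $(h+2)$-regular graph, and each hub carries $D-h$ leaves.
- In $G'$, $D+1$ hubs form a clique, and each other hub carries $D$ leaves. All the hubs are also joined in a ring, with no two clique hubs consecutive.

Both networks have $n(D-h)=(n-D-1)D$ leaves and $n(h+2)/2$ links between hubs. They therefore have the same data of order 2. The clique gives $\lambda(G')\ge D$. In $G$ there is a positive eigenvector that is constant on the hubs and constant on the leaves, so

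$$\lambda(G)=h+2+\frac{D-h}{\lambda(G)}.$$

Take $D=6h^2$. Then $\lambda(G)\sim3h$, so the ratio of eigenvalues is at least $(2+o(1))h$. The number of nodes is asymptotic to $216h^5$. Since $2^5/216=4/27$, and the sizes for consecutive even $h$ have ratio tending to one, Eq. (4) follows.

To test $\bar\lambda_C$, take $G'$ with $D=4h^2$. Insert $n(D-h)/h$ further nodes into the ring, each carrying $h$ new leaves. This doubles the number of leaves, and the number of nodes becomes asymptotic to $128h^5$.

The ring and the new stars contribute at most $2+\sqrt h$ in norm to $A_C$. On the normalized indicator vectors of the hubs and of the leaves, the remaining links contribute the matrix

$$\begin{pmatrix}h&\sqrt{(D-h)/2}\\ \sqrt{(D-h)/2}&0\end{pmatrix}.$$

Its largest eigenvalue is asymptotic to $2h$, and so is $\sqrt{d_{max}}$. Since $\lambda\ge4h^2$, we get $\lambda/\bar\lambda_C\ge(2+o(1))h$. As $2^5/128=1/4$, this completes the proof of Result 1.

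### B. Higher order correlations

Fix $k\ge2$ and $\tau\ge0$, and put $g=k+3$ and $s=\lfloor k/2\rfloor$. We construct two networks with the same degree data of order $k$, with eigenvalue ratio at least $\cosh\tau$, and with at most $(9g)^3e^{g\tau}$ nodes. The idea is to hide a clique behind $s$ layers of nodes of equal degree.

Let $D=\lceil g(1+e^{2\tau+4/g})\rceil$, and define $t$ by $D=g(1+e^{2t})$. Then

$$\tau+2/g\le t\le\tau+3/g.\tag{16}$$

For odd $k$, let $h=g$. For even $k$, let $h$ be the largest even integer not exceeding $2g\sinh t$. In the latter case $2g\sinh t\ge4$ and $1-e^{-2t}\ge2/g$, so

$$h\ge g\sinh t\ge e^t\qquad(k\text{ even}).\tag{17}$$

In both cases $h$ is even and $2\le h\le D-g$. Put $m=\lceil D(D+1)/h\rceil\ge D+1$. Let $J$ be a graph with $m$ nodes, $D(D+1)/2$ links and maximum degree at most $h$. It can be obtained by deleting links from an $h$-regular circulant graph.

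We will *deal* free link ends (stubs) to a target set by listing them node by node and attaching them to the targets in cyclic order. No multiple link arises if no node has more stubs than there are targets.

*The top layer.* We define graphs $H$ and $H'$ on a common node set $V_s$.

- For even $k$, let $H$ be $J$ with one link removed. Let $H'$ be a clique on $D+1$ nodes with one link removed, together with $m-D-1$ isolated nodes. The two graphs have equally many links.
- For odd $k$, add a set $K$ of $D+1$ nodes to the nodes of $J$. To form $H$, cut every link of $J$ into two stubs and deal these to $K$, so that each node of $K$ receives $D$ links. To form $H'$, take $J$ together with a clique on $K$. Then replace one link $ab$ of $J$ and one link $a'b'$ of the clique by $aa'$ and $bb'$. Every node has the same degree in $H$ as in $H'$.

*The lower layers.* Starting from $H$ or $H'$, give each node of $V_s$ enough stubs to bring its degree to $D$. The total number $E_s$ of stubs is the same for both graphs, and

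$$gD\le m(D-h)\le E_s\le Dm.$$

For $j=s,\dots,1$, create a layer $V_{j-1}$ of $\lceil E_j/g\rceil$ nodes and deal the $E_j$ stubs of $V_j$ to it. Each new node receives at most $g$ links. If $j>1$, give it enough stubs to bring its degree to $D$. Then $E_{j-1}=D\lceil E_j/g\rceil-E_j$, and inductively

$$gD\le e^{2t}E_j\le E_{j-1}\le e^{2t}E_j+D\le e^{2t+1/g}E_j.\tag{18}$$

Every new layer has at least $D$ nodes, so there are no multiple links. Finally, join the nodes of $V_0$ in a ring. Call the resulting networks $G$ and $G'$. Both are connected, since every node has a path to $V_0$.

*Equality of the data.* All nodes outside $V_0$ have degree $D$. By induction on $l$, a node of $V_j$ with $j\ge l$ has the same $z^{(l)}$ as a node of a $D$-regular graph. In particular, for $l\le s$, all nodes of $V_s$ in both networks share one value of $z^{(l)}$.

A node outside $V_s$ has the same neighbors outside $V_s$ in the two networks, and the same number of neighbors in $V_s$. A second induction shows that its value of $z^{(l)}$ is the same in $G$ and $G'$ for all $l\le s+1$.

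For $k=2s$, the numbers of links inside $V_s$ also agree. Hence so do the numbers of links between all classes of $z^{(s)}$. For $k=2s+1$, the links between $V_s$ and $V_{s-1}$ are identical in the two networks. Hence $z^{(s+1)}$ agrees on $V_s$ as well. In both cases the data of order $k$ agree.

*The eigenvalues.* We bound $\lambda(G)$ by an orientation argument, as in Hayes [13]. Regard $V_j$ as lying above $V_{j-1}$, and $K$ as lying above the rest of $V_s$. For a link with upper end $i$ and lower end $j$, use

$$2x_ix_j\le e^{-t}x_i^2+e^tx_j^2.$$

For the other links, use $2x_ix_j\le x_i^2+x_j^2$. Summing over links gives $x^TAx\le\sum_i\kappa_ix_i^2$, where:

- on $V_0$, $\kappa_i\le ge^t+2\le2ge^t$;
- on $V_s$ for even $k$, $\kappa_i\le h+De^{-t}\le2g\sinh t+2g\cosh t=2ge^t$;
- at all other nodes, $\kappa_i\le ge^t+(D-g)e^{-t}=2ge^t$.

Thus $\lambda(G)\le2ge^t=D/\cosh t$.

The network $G'$ contains a clique on $D+1$ nodes with one link removed. The mean degree of this subgraph gives $\lambda(G')\ge D-2/(D+1)\ge D[1-1/(2g^2)]$. By Eq. (16),

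$$\frac{\lambda(G')}{\lambda(G)}\ge\left(1-\frac1{2g^2}\right)\cosh\frac2g\,\cosh\tau\ge\cosh\tau.$$

*The size.* Since $s<g/2$, Eq. (18) gives $E_j\le2e^{2(s-1)t}Dm$ for $1\le j\le s$. Using $D\le2ge^{2t}$, each lower layer has at most $2E_j/g\le8e^{2st}m$ nodes. The top layer has at most $2m$ nodes. The total is at most $4ge^{2st}m$.

Also $m\le2D^2/h\le8g^2e^{4t}/h$. Using $h=g$ for odd $k$ and Eq. (17) for even $k$, we get $e^{2st}m\le8g^2e^{gt}$. The number of nodes is therefore at most

$$32g^3e^{gt}\le32e^3g^3e^{g\tau}\le(9g)^3e^{g\tau}.$$

This proves the lower bound in Eq. (6). The lower bound in Eq. (5) follows from $\cosh x\ge e^x/2$ and $(9g)^{3/g}<10$ for $g\ge5$. When $N<(9g)^3$ it is trivial, since $R_k\ge1$. This completes the proof of Result 2.

### C. Motifs

Motif counts would detect the clique used above. We now cancel its contribution exactly by polynomial interpolation, in the spirit of the Prouhet–Tarry–Escott problem.

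Let $k,h\ge2$ be integers, and put $q=kh$ and $D=qh$. For $1\le m\le D$, the *block* $Q_m$ is a clique of $m$ hubs, each carrying $D-m$ leaves. To one hub, the root, attach a tail consisting of a path with $k$ further nodes. Given at least three blocks, form a connected network by joining the free ends of their tails in a ring. Roots have degree $D$ and other hubs have degree $D-1$, whatever the value of $m$.

A connected set of at most $k$ nodes that meets a block lies within that block and its tail. The number of such sets of a given degree-labeled type is a polynomial in $m$ of degree at most $k$. Indeed, there are $m(D-m)$ single leaves. Any other such set consists of $a$ non-root hubs, possibly the root with an initial part of its tail, and $l_1,l_2,\dots$ leaves at the chosen hubs. This pattern fixes the type. The number of sets with the pattern is a constant multiple of

$$\binom{m-1}{a}\prod_i\binom{D-m}{l_i},\qquad a+\sum_il_i\le k.$$

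Every polynomial $p$ of degree at most $k$ satisfies Lagrange's formula

$$p(D)=\sum_{j=1}^{k+1}c_j\,p(jh),\qquad c_j=(-1)^{k+1-j}\binom{q-1}{j-1}\binom{q-j-1}{k+1-j}.\tag{19}$$

The coefficients are integers with $\sum_jc_j=1$. Since $q\ge k+2$, we have $c_{k+1}\ge3$. Moreover,

$$\sum_j|c_j|\le\frac{(2q)^k}{k!}\le(2eh)^k.$$

Build $G$ from $c_j$ copies of $Q_{jh}$ for each positive $c_j$. Build $G'$ from one copy of $Q_D$ and $|c_j|$ copies of $Q_{jh}$ for each negative $c_j$. The two networks have equally many blocks, so the sets that meet no block contribute equally to their motif data. By Eq. (19), so do the sets that meet a block.

The block $Q_D$ gives $\lambda(G')\ge kh^2-1$. Split the links of $G$ into the cliques, the stars, and the tails with the ring. Adding the three norms gives

$$\lambda(G)\le[(k+1)h-1]+\sqrt D+3\le3kh.$$

The ratio of eigenvalues is thus at least $h/4$. Each block of $G$, with its tail, has at most $2k^2h^3$ nodes. The common number of nodes is at most

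$$2k^2h^3(2eh)^k\le(8h)^{k+3}.$$

If $N^{1/(k+3)}\ge16$, the choice $h=\lfloor N^{1/(k+3)}/8\rfloor$ gives the lower bound in Eq. (8). Otherwise that bound is trivial.

### D. Motifs and small errors

It remains to prove the lower bound in Eq. (9). Put

$$M=\lfloor(100\epsilon)^{-1/2}\rfloor\ge2,\qquad \ell=56+\lceil2k/M\rceil.$$

By the theorem of Erdős and Sachs [14], there is a connected 3-regular graph $X$ with girth greater than $\ell$ and with $n\le2^{\ell+2}$ nodes. Necessarily $n>56$.

Let $H$ be a path with $3n/2$ nodes. Let $H'$ be $X$ with one link of a cycle removed, together with $n/2$ isolated nodes. These graphs have equally many nodes and links. In each, bring every degree up to 3 by adding links to the roots of new complete binary trees of depth $\ell$, which we call branches. The resulting graphs $F$ and $F'$ have equally many branches, and $F$ is a tree.

Now replace every link by a path of $M$ links. Take two copies of the result, and join the two copies of each subdivision node. Finally, join consecutive branches by a matching between leaves, chosen identically in the two cases. This gives connected networks $G$ and $G'$. The former leaves, which we call tips, have degree at most 2. All other nodes have degree 3.

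*Equality of the data.* Motif data of order $k$ are determined by the multiset of rooted, degree-labeled balls of radius $k$. Since $\ell M>2k+1$, a ball containing a tip lies within the branches and is the same in both networks.

Any other ball is isomorphic to a ball in the network built in the same way from the infinite 3-regular tree. This is because the subdivided graphs have no cycle of length at most $2k+1$. The type of such a ball depends only on the distance from its center to the nearer end of its subdivided link. Since $F$ and $F'$ have equally many nodes and links, each type occurs equally often.

*The eigenvalues.* In both networks

$$3|x|^2-x^TAx=\sum_{\text{links }ij}(x_i-x_j)^2+\sum_i(3-d_i)x_i^2.\tag{20}$$

Consider one copy of the subdivided tree $F$ in $G$. Let $\mathcal E$ be the sum of $(x_i-x_j)^2$ over its links plus the sum of $x_i^2$ over its tips. A tree of maximum degree 3 has largest eigenvalue at most $2\sqrt2$. Applying Eq. (20) to $F$, and Cauchy–Schwarz along each subdivided link, we find

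$$(3-2\sqrt2)\sum_{v\in F}x_v^2\le\sum_{vw\in F}(x_v-x_w)^2+2\sum_{\text{tips}}x_v^2\le M\mathcal E.$$

Hence $\sum_{v\in F}x_v^2\le6M\mathcal E$.

Root $F$, and assign each link to its end $v$ farther from the root. A subdivision node $i$ on that link satisfies $x_i^2\le2x_v^2+2M\mathcal E_v$, where $\mathcal E_v$ is the sum of squared differences along the link. The sum of $x_i^2$ over the whole copy is therefore at most

$$2M\cdot6M\mathcal E+2M^2\mathcal E=14M^2\mathcal E.$$

The right side of Eq. (20) is at least the sum of $\mathcal E$ over the two copies. Thus $\lambda(G)\le3-1/(14M^2)$.

In $G'$, let $x=1$ on both copies of the subdivided remainder of $X$. Let $x$ fall linearly to zero along the paths leading from there to the two attached branches, and let it vanish elsewhere. Then $|x|^2\ge2nM$, and the right side of Eq. (20) equals $4/M$. Hence $\lambda(G')\ge3-1/(28M^2)$, and

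$$\frac{\lambda(G')}{\lambda(G)}\ge1+\frac1{84M^2}>1+\epsilon.$$

*The size.* The number of nodes is $O(M4^\ell)$, which is at most $C_0M2^{4k/M}$ for an absolute constant $C_0$. If $N\ge C_0^2/\epsilon$, then $C_0M\le\sqrt N$. The networks then have at most $N$ nodes whenever $k\le(M/8)\log_2N$. This proves Eq. (9) and completes the proof of Result 3.

## V. Conclusion

We have determined how much degree correlations can guarantee about the largest eigenvalue of an undirected network. With the hub correction, the Markovian approximation is asymptotically within a factor $(27/16)^{1/5}$ of the best worst-case use of nearest neighbor data. The optimum is reached by an estimate based on $N$, $d_{max}$ and the sum of $(d_id_j)^{3/2}$ over links. Data of order $k$ reduce the exponent from $1/5$ to $1/(k+3)$, whether or not they record short cycles. A guarantee independent of network size requires an order that grows like $\ln N$.

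These are worst-case statements. They do not conflict with the agreement found in Ref. [2] for randomly rewired networks, and they do not settle the range of validity of the approximation within random ensembles. The restriction to undirected networks is essential. Consider directed networks made of equal layers, with every node linked to all nodes of the next layer. A chain of $2k+2$ layers has the same directed motif data of order $k$ as a chain of $k+1$ layers together with a ring of $k+1$ layers. The first has $\lambda=0$, while the second has $\lambda=N/(2k+2)$.

We have not found the leading constants in Eqs. (5) and (8) for fixed $k\ge3$. We also do not know whether the constant in Eq. (7) holds for motif data.

## References

[1] F. Chung, L. Lu, and V. Vu, Proc. Natl. Acad. Sci. USA **100**, 6313 (2003).

[2] J. G. Restrepo, E. Ott, and B. R. Hunt, Phys. Rev. E **76**, 056119 (2007).

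[3] P. Van Mieghem, H. Wang, X. Ge, S. Tang, and F. A. Kuipers, Eur. Phys. J. B **76**, 643 (2010).

[4] C. Castellano and R. Pastor-Satorras, Phys. Rev. X **7**, 041024 (2017).

[5] F. M. Atay and T. Bıyıkoğlu, *Graph entropy, degree assortativity, and hierarchical structures in networks*, arXiv:2509.18417.

[6] V. Nikiforov, Linear Algebra Appl. **418**, 257 (2006). The theorem number refers to arXiv:math/0506259.

[7] F. Barreras, M. Hayhoe, H. Hassani, and V. M. Preciado, *New bounds on the spectral radius of graphs based on the moment problem*, arXiv:1911.05169.

[8] J. Kuczyński and H. Woźniakowski, SIAM J. Matrix Anal. Appl. **13**, 1094 (1992).

[9] Y. Jin, C. Musco, A. Sidford, and A. V. Singh, *Moments, random walks, and limits for spectrum approximation*, in Proc. COLT (2023).

[10] A. Pluska and S. Malhotra, *On local limits of sparse random graphs: color convergence and the refined configuration model*, arXiv:2510.21392.

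[11] P. Mahadevan, D. Krioukov, K. Fall, and A. Vahdat, *Systematic topology analysis and generation using degree correlations*, in Proc. ACM SIGCOMM (2006).

[12] P. Csikvári and Z. Lin, *Graph homomorphisms between trees*, arXiv:1307.6721.

[13] T. P. Hayes, *A simple condition implying rapid mixing of single-site dynamics on spin systems*, in Proc. IEEE FOCS (2006).

[14] P. Erdős and H. Sachs, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe **12**, 251 (1963).
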